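\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,tabularx,enumitem}
\usepackage[margin=0.89in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Met}{\mathcal G}
\newcommand{\T}{\mathsf T}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Hess}{Hess}
\newcommand{\cspan}{\overline{\operatorname{span}}}
\title{\textbf{The Taylor Series of a Fr\'echet Function Generically\\ Determines a Law Supported off the Cut Locus}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
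In Euclidean space the Fr\'echet function $F_\mu$ encodes only the mean and total variance of $\mu$. We prove three results on what it encodes on a compact manifold of dimension at least two. First, for a generic smooth metric and at \textit{every} point $p$, the derivatives of $F_\mu$ at $p$ determine $\mu$ among all laws whose support avoids the cut locus of $p$. For such laws, the Hessian in the CLT at a local Fr\'echet mean is thus one term of a complete moment sequence. Second, the support condition cannot be dropped. The cut-locus correction of \cite{HLW24} has analogues of all orders, and for a generic metric and point, an arbitrarily small mass near one cut point can prescribe all derivatives of order at least two. Third, on $\mathbb{RP}^2$ and the other compact rank one symmetric spaces, the whole function $F_\mu$ determines every law, and every smooth function is a Fr\'echet function up to an increasing affine map. In particular, every nonempty closed subset of these spaces is the set of Fr\'echet means of a smooth positive density.
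\end{abstract}

\section{Setting and comparison with the Euclidean case}
Throughout, $M$ is a closed connected smooth manifold of dimension $m\ge2$, and $\Met$ is the Baire space of smooth Riemannian metrics on $M$, with the $C^\infty$ topology. A property is \textit{generic} if it holds on a countable intersection of dense open sets. For $g\in\Met$, let $\rho=\rho_g$ be the distance and $C_x$ the cut locus of $x$. For a finite signed measure $\nu$, put
\[
K_g(x,y)=\rho^2(x,y),\qquad F_\nu(x)=\int_M K_g(x,y)\,d\nu(y),\qquad
\Omega_g=\{(x,y):y\notin C_x\}.
\]
We write $F_f$ when $\nu$ has density $f$ with respect to volume. We say that $\nu$ \textit{avoids} $C_p$ if $\supp\nu\cap C_p=\emptyset$. In that case $F_\nu$ is smooth near $p$.

Laws avoiding the cut locus of their mean are the subject of the classical CLT \cite{BP05,EGHT21}. When $\mu$ has a density along the cut locus, the Hessian of $F_\mu$ at the mean acquires a term $-2J_\mu$ \cite{HLW24}. Pal \cite{Pal26} extends this formula to all critical points, deduces a CLT for local means, and finds a nonglobal local mean on $\mathbb{RP}^2$ numerically. These works pass from $\mu$ to the behaviour of $F_\mu$ near a point. We ask the converse questions: how much of $\mu$ can be recovered from that behaviour, and which behaviours occur? The answers are as follows.

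\begin{center}
\small
\begin{tabularx}{\linewidth}{@{}lll>{\raggedright\arraybackslash}X@{}}
\toprule
Space & Laws & Data & Conclusion\\
\midrule
$\mathbb R^m$ & finite variance & all of $F_\mu$ & only mean and total variance\\
generic $g$, any $p$ & avoiding $C_p$ & derivatives at $p$ & $\mu$ is determined (Theorem~\ref{thm:rigid})\\
generic $g$ and $p$ & arbitrary & derivatives at $p$ & $\mu$ is not determined (Theorem~\ref{thm:flex})\\
compact rank one & arbitrary & all of $F_\mu$ & $\mu$ is determined (Proposition~\ref{prop:rankone})\\
\bottomrule
\end{tabularx}
\end{center}

Results of this type are known for other kernels. The \textit{unsquared} distance transform is injective on spaces of strong negative type \cite{Lyo13}, and a Euclidean Riesz potential of non-integer order is determined by its germ at a point outside the support \cite{Rie38}. For the squared distance, the closest work computes the spectrum of $K_g$ on spheres, tori and projective spaces \cite{KST22,LM22,MS24}. We know of no earlier result recovering a general law from its Fr\'echet function in the absence of symmetry, or from the Taylor series at one point.

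We use three standard facts.
\begin{enumerate}[label=\textup{(S\arabic*)},leftmargin=*,itemsep=2pt,topsep=3pt]
\item The set $\Omega_g$ is open and symmetric. On it $K_g$ is smooth, and real-analytic if $g$ is. A compact $E\subset\Omega_g$ lies in $\Omega_{g'}$ for all $g'$ that are $C^2$-close to $g$, and $K_{g'}\to K_g$ smoothly near $E$ as $g'\to g$ in $\Met$. This follows from the inverse function theorem, because limits of minimizing geodesics are minimizing.
\item We may regard $M$ as a real-analytic submanifold of a Euclidean space \cite{Whi36}. By polynomial approximation, analytic metrics are then dense in $\Met$.
\item \textit{Stationary phase} \cite[\S7.7]{Hor90}. Let $a\in C_c^\infty(\mathbb R^n\times\mathbb R^n)$, and let $f(z)\in\mathbb R$ and $\xi(z)\in\mathbb R^n$ be smooth. Suppose that on $\supp a$ the map $\xi$ vanishes only at $z_0$, with $\partial\xi(z_0)$ invertible. Let $(\omega_0,z_0)$ be the critical point of $f(z)+\omega\cdot\xi(z)$. As $\lambda\to\infty$,
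\[
\Bigl(\frac\lambda{2\pi}\Bigr)^n\iint e^{i\lambda(f(z)+\omega\cdot\xi(z))}a(\omega,z)\,d\omega\,dz
=e^{i\lambda f(z_0)}\sum_{j<N}\lambda^{-j}a_j+O(\lambda^{-N}).
\]
Here $a_0=a(\omega_0,z_0)/|\det\partial\xi(z_0)|$, and $a_j$ is a differential operator applied to $a$ at $(\omega_0,z_0)$. If the phase has no critical point on $\supp a$, the integral is $O(\lambda^{-N})$. Both estimates are uniform in compact smooth families, and the $a_j$ depend smoothly on the parameters.
\end{enumerate}

\section{Recovery of a law from the derivatives of $F_\mu$ at one point}

\begin{theorem}\label{thm:rigid}
For generic $g\in\Met$ the following holds at every $p\in M$. If a finite signed measure $\nu$ avoids $C_p$ and all derivatives of $F_\nu$ of positive order vanish at $p$, then $\nu=0$. In particular, two laws $\mu,\mu'$ avoiding $C_p$ are equal as soon as
\[
\nabla^kF_\mu(p)=\nabla^kF_{\mu'}(p)\qquad\text{for all }k\ge1.
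\]
\end{theorem}

One generic set of metrics serves for all points and all laws. The laws need no densities, and their supports may contain $p$ and fill all of $M$ except a thin neighborhood of $C_p$.

We deduce the theorem from two approximation results. Fix a nonempty open set $U\subset M$ and a compact set $S\subset M$. By (S1), the set $\Met(U,S)=\{g:\overline U\times S\subset\Omega_g\}$ is open. For $g$ in this set, define two closed subspaces of the complex space $C(S)$:
\begin{align*}
V_g&=\cspan\{K_g(x,\cdot)-K_g(x',\cdot):x,x'\in U\},\\
W_g&=\cspan\{A(d_xK_g(x,\cdot)):x\in U,\ A\in C(T_x^*M)\text{ positively homogeneous of degree }1\}.
\end{align*}
The generators of $W_g$ are the functions $y\mapsto\rho(x,y)\,a(v)$, where $v$ is the initial direction of the minimizing geodesic $[x,y]$ and $a$ is any continuous function on the unit sphere. Integrating them against $\nu$ gives a weighted Riemannian version of the divergent beam transform of tomography \cite{HSSW80}.

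\begin{proposition}\label{prop:beam}
For generic $g\in\Met(U,S)$, we have $W_g\subset V_g$.
\end{proposition}

\begin{proposition}\label{prop:depth}
For generic $g\in\Met(U,S)$, we have $W_g=C(S)$.
\end{proposition}

Both are proved in Section~\ref{sec:proofs}. If $\varphi_g\in C(S)$ depends continuously on $g$, then $\dist(\varphi_g,V_g)$ and $\dist(\varphi_g,W_g)$ are infima of continuous functions of $g$, one for each finite linear combination of generators. Hence the condition that one of these distances be less than $\eta$ is \textit{open}, and only its density will need proof.

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Let $U$ be a coordinate ball and $B\subset U$ a compact set. For $g\in\Met(U,S)$ and $p\in B$, put
\[
E_g(p)=\cspan\{\partial_x^\alpha K_g(p,\cdot):|\alpha|\ge1\}\subset C(S).
\]
For $\varphi\in C(S)$ and $\eta>0$, let $\mathcal O$ be the set of $g\in\Met(U,S)$ such that $\dist(\varphi,E_g(p))<\eta$ for all $p\in B$. This distance is upper semicontinuous in $(g,p)$ and $B$ is compact, so $\mathcal O$ is open.

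Suppose that $g$ is analytic and that a measure $\nu$ on $S$ annihilates $E_g(p)$. Then $F_\nu$ is analytic on the connected set $U$, hence constant there, so $\nu$ annihilates $V_g$. By Hahn--Banach, $V_g\subset E_g(p)$ for every $p\in B$. Thus $\mathcal O$ contains all analytic metrics in the open set $\{g:\dist(\varphi,V_g)<\eta\}$. That set is dense in $\Met(U,S)$ by Propositions~\ref{prop:beam} and~\ref{prop:depth}. By (S2), so is $\mathcal O$.

It follows that $\mathcal O\cup(\Met\setminus\overline{\Met(U,S)})$ is open and dense in $\Met$. Fix a countable base of coordinate balls. Intersect these dense open sets over all $U$ in the base, all closures $B\subset U$ of members of the base, all finite unions $S$ of closures of members of the base, a countable dense set of $\varphi\in C(S)$, and rational $\eta>0$.

Let $g$ lie in the intersection and let $\nu$ avoid $C_p$. We can choose $S\supset\supp\nu$ and $p\in B\subset U$ from these families with $g\in\Met(U,S)$. Then $E_g(p)=C(S)$. The hypothesis says that $\nu$ annihilates $E_g(p)$, so $\nu=0$.
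\end{proof}

\begin{remark}[\textbf{On the need for genericity}]
The conclusion fails for flat tori, where $F_\nu$ is a quadratic polynomial near $p$, and for Riemannian products, where $F_\nu$ depends only on the marginals. It also fails on the round $S^3$. There $\Delta\rho^2=2+4\rho\cot\rho$ and $\Delta^2\rho^2=-8$ off the antipode, so $F_{\Delta^3f}=0$ near $p$ for every smooth $f$ supported off $C_p$.
\end{remark}

\begin{corollary}[\textbf{A method of moments at a local Fr\'echet mean}]
Let $g$ be as in Theorem~\ref{thm:rigid}, and consider laws on a compact set $S\subset M\setminus C_p$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*,itemsep=2pt,topsep=3pt]
\item $\mu_n\to\mu$ weakly if and only if $\nabla^kF_{\mu_n}(p)\to\nabla^kF_\mu(p)$ for every $k\ge1$.
\item Let $F_n,F_n'$ be the empirical Fr\'echet functions of i.i.d.\ samples from $\mu,\mu'$. Let $\hat p_n\to p$ a.s., as is the case for the local empirical means of \cite[Corollary~1]{Pal26}. Then
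\[
\sum_{k\ge1}2^{-k}\min\bigl\{1,\|\nabla^kF_n(\hat p_n)-\nabla^kF'_n(\hat p_n)\|\bigr\}
\]
converges a.s.\ to a constant, which is zero if and only if $\mu=\mu'$.
\end{enumerate}
\end{corollary}
\begin{proof}
Each $\nabla_x^kK_g$ is uniformly continuous near $\{p\}\times S$. This gives ``only if'' in (i). Conversely, the laws on $S$ form a weakly compact set, and Theorem~\ref{thm:rigid} identifies every limit point of $(\mu_n)$ with $\mu$. In (ii), the strong law and uniform continuity give $\nabla^kF_n(\hat p_n)\to\nabla^kF_\mu(p)$ a.s., and likewise for $\mu'$. Now apply Theorem~\ref{thm:rigid}.
\end{proof}

\section{Proof of Propositions~\ref{prop:beam} and~\ref{prop:depth} by conformal perturbations}\label{sec:proofs}

Both proofs start from a combination of generators that almost cancels for the given metric. A small perturbation spoils the cancellation, and what remains is a multiple of the function to be approximated. A perturbation near the base point will resolve directions, and an oscillating perturbation along the geodesics will resolve distances. Every neighborhood of $g$ in $\Met$ contains a $C^{r-1}$-ball for all large $r$. It therefore suffices to find, for each large $r$, perturbations tending to zero in $C^{r-1}$.

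Write $Iu(x,y)$ for the integral of $u$ along $[x,y]$ with respect to $g$-arclength.

\begin{lemma}\label{lem:var}
Let $E\subset\Omega_g$ be compact, and let $g'=(1+u)^2g$ with $u$ smooth and $\|u\|_{C^3}$ small. Then, on $E$,
\[
K_{g'}=K_g+2\rho\,Iu+\mathcal R,\qquad |\mathcal R|+|d_x\mathcal R|\le C\|u\|_{C^3}^2 .
\]
\end{lemma}
\begin{proof}
Put $g_\tau=(1+\tau u_0)^2g$ with $\|u_0\|_{C^3}=1$. For small $\tau$, its Christoffel symbols are bounded in $C^2$ as functions of $\tau$ and the point, uniformly in $u_0$. The exponential map is therefore also bounded in $C^2$. By (S1) and the implicit function theorem, $w_\tau=\log^{g_\tau}_xy$ has two $\tau$-derivatives bounded uniformly on $E$. So do $K_{g_\tau}=g_\tau(w_\tau,w_\tau)$ and $d_xK_{g_\tau}=-2g_\tau(w_\tau,\cdot)$. Geodesics are critical for the energy, so $\partial_\tau K_{g_\tau}|_{\tau=0}=2\rho\,Iu_0$. Apply Taylor's formula with $\tau=\|u\|_{C^3}$.
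\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:beam}]
By continuity, countably many generators span a dense subspace of $W_g$ for all $g$, and we may take their functions $A$ real and smooth off the origin. So fix $x_0\in U$, one such $A$, and $\eta>0$. We must find $g'$ near a given $g$ with $\dist(A(d_xK_{g'}(x_0,\cdot)),V_{g'})<\eta$.

Use $g$-normal coordinates $z$ at $x_0$, and write $A(d_xK_g(x_0,y))=\rho(x_0,y)a(v)$. Fix $r\ge8$ and $b\in C_c^\infty(0,1)$ with $\int b=1$. Fix also a smooth $\kappa$, supported in the unit ball, with integral $1$ and vanishing moments of orders $1,\dots,r+1$. For $R>1$ and small $\delta$, put $\varepsilon=\delta^r$ and
\[
u(z)=\varepsilon\,a(z/|z|)\,b(|z|/\delta),\qquad g'=(1+u)^2g,\qquad
\kappa_{R\delta}(z)=(R\delta)^{-m}\kappa\bigl(z/(R\delta)\bigr).
\]
Then $u\to0$ in $C^{r-1}$ as $\delta\to0$, and
\[
H=K_{g'}(x_0,\cdot)-\int\kappa_{R\delta}(z)K_{g'}(z,\cdot)\,dz\in V_{g'}.
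\]
We insert the three terms of Lemma~\ref{lem:var} and let $\delta\to0$ with $R$ fixed. All estimates are uniform in $y\in S$.

The term $K_g$ is smooth in $z$, so it contributes $O((R\delta)^{r+2})=o(\varepsilon\delta)$. The remainder contributes $O(\varepsilon^2\delta^{-6})=o(\varepsilon\delta)$. At $x_0$ the middle term equals
\[
2\rho\,Iu(x_0,y)=2\varepsilon\delta\,\bigl(\rho(x_0,y)a(v)+O(\delta)\bigr).
\]
It remains to bound its average over $|z|\le R\delta$. A minimizing geodesic has length at most $2\delta$ inside $B_\delta(x_0)$, so $|Iu|\le C\varepsilon\delta$. If $\rho(x_0,y)<\sqrt\delta$, the factor $\rho$ makes the average $o(\varepsilon\delta)$. Otherwise the initial direction of $[z,y]$ is $v+O(R\sqrt\delta)$, because $\log_zy$ is Lipschitz in $z$. For small $\delta$, this geodesic can then meet $B_\delta(x_0)$ only if $z$ is within $2\delta$ of the line $\mathbb Rv$. Such points fill a fraction $O(R^{1-m})$ of the ball $|z|\le R\delta$. Hence
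\[
\limsup_{\delta\to0}\Bigl\|\frac{H}{2\varepsilon\delta}-A(d_xK_g(x_0,\cdot))\Bigr\|_{C(S)}\le CR^{1-m},
\]
with $C$ independent of $R$. By Lemma~\ref{lem:var} we may replace $K_g$ by $K_{g'}$ here. Since $m\ge2$, it suffices to take $R$ large and then $\delta$ small.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:depth}]
We must show that $\{g:\dist(\varphi,W_g)<\eta\}$ is dense for each real $\varphi\in C^\infty(M)$ and each $\eta>0$.

\medskip\noindent\textbf{(a) Reduction to a polar chart.}
Let $p\in U$. Omit one direction at $p$, and parametrize the others by $\theta\in\mathbb R^{m-1}$. This gives a polar chart
\[
D=\{(t,\theta):0<t<c(\theta)\},\qquad g=dt^2+\gamma_{ij}(t,\theta)\,d\theta_i\,d\theta_j,
\]
where $c$ is the cut time. Two centers $p$, with two omitted directions each, give four charts covering $S$. On $S$ we can therefore write $\varphi$ as a sum of four functions, each compactly supported in one chart. By (S1), these support conditions persist for nearby metrics. A finite intersection of dense open sets is dense, so it suffices to prove the following: \textit{if $\varphi\in C_c^\infty(D)$ is real, there are metrics $g'$ arbitrarily close to $g$ with $\dist(\varphi,W_{g'})<\eta$.}

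Choose $0<\sigma_1<\sigma_2<t_0$ below the injectivity radius at $p$, with $\overline B_{\sigma_2}(p)\subset U$ and $\varphi=0$ for $t\le t_0$. Let $\sigma$ be either of $\sigma_1,\sigma_2$. Put $D_\sigma=D\cap\{t>\sigma\}$ and $x_z=(\sigma,z)$. We abbreviate $\rho=\rho(x_z,y)$ and $\zeta=d_x\rho(x_z,y)$. The angular part of the unit covector $\zeta$ is $\partial_z\rho$.

Suppose that $y\in S\setminus\{x_z\}$ and $\zeta=-dt$. The geodesic from $y$ through $x_z$ then continues to $p$. It minimizes up to $x_z$, and the rest of it lies in $U$, which contains no cut point of $y$. So it minimizes up to $p$, and $y=(t,z)\in D_\sigma$.

Let $Z\subset\mathbb R^{m-1}$ be compact. By the last paragraph and compactness, there is a smooth cutoff $\chi(z,\zeta)$, equal to $1$ near $\zeta=-dt$, with the following property. If $z\in Z$, $y\in S$ and $(z,\zeta)\in\supp\chi$, then $y=(t,\theta)\in D_\sigma$, and $[x_z,y]$ is a graph $\tau\mapsto(\tau,\vartheta(\tau))$, $\sigma\le\tau\le t$, of bounded slope in a fixed compact subset of $D$. Moreover, $\partial_z\rho=0$ there only if $z=\theta$.

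For fixed $\theta$, define the matrices
\[
P(s,t)=\int_s^t\gamma(\tau,\theta)^{-1}\,d\tau,
\]
which are positive definite for $s<t$. The length of a graph is $\int(1+\dot\vartheta^{\T}\gamma\dot\vartheta)^{1/2}d\tau$. Linearized at a radial segment, the geodesic equation thus says that $\gamma\dot\vartheta$ is constant. Consequently, at $z=\theta$,
\begin{equation}\label{eq:jacobi}
\rho=t-\sigma,\qquad \partial_z^2\rho=P(\sigma,t)^{-1},\qquad
\partial_z\vartheta(\tau)=P(\tau,t)P(\sigma,t)^{-1}.
\end{equation}

\medskip\noindent\textbf{(b) Oscillating functions in $W_g$.}
Let $L(\omega,z)$ be smooth on $\mathbb R^{m-1}\times\mathbb R^{m-1}$, with compact support in $\{\omega_1<0\}\times Z$. Define
\begin{equation}\label{eq:probe}
\Phi_g^\sigma[L](y)=\Bigl(\frac\lambda{2\pi}\Bigr)^{m-1}\iint
e^{i\lambda(z_1+\omega\cdot\partial_z\rho)}\,\rho\,\chi(z,\zeta)\,L(\omega,z)\,d\omega\,dz .
\end{equation}
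For each $z$, the inner integral is $\rho$ times a function of $\zeta$. Hence $\Phi_g^\sigma[L]\in W_g$. This function vanishes on $S\setminus D_\sigma$.

If $h=t-\sigma>0$ is small, substitute $z=\theta+hz'$, with $z'$ bounded. The vector $h^{-1}\log_{x_z}y$ is smooth in $(z',h,\theta)$ and nonzero up to $h=0$. So $\rho/h$ and $\zeta$ are smooth there too. At $h=0$ we have $\partial_z\rho=\gamma z'/(1+z'^{\T}\gamma z')^{1/2}$, which has an invertible Jacobian in $z'$. Since $|\omega|$ is bounded below on $\supp L$, the $z'$-gradient of the phase is bounded below for small $h$. In this range \eqref{eq:probe} is therefore uniformly $O(\lambda^{-N})$ for every $N$.

For the remaining $y$, apply (S3). By \eqref{eq:jacobi}, the critical point is $z=\theta$, $\omega=-P(\sigma,t)e_1$. Thus, uniformly on $S$,
\[
\Phi_g^\sigma[L]=e^{i\lambda\theta_1}\sum_{j<N}\lambda^{-j}\mathcal D_jL+O(\lambda^{-N}),\qquad
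\mathcal D_0L=(t-\sigma)\det P(\sigma,t)\;L\bigl(-P(\sigma,t)e_1,\theta\bigr).
\]
Each $\mathcal D_jL$ is a smooth function on $D_\sigma$, extended by zero, which depends only on the derivatives of $L$ at the critical point.

The map $(t,\theta)\mapsto(-P_{11}(\sigma,t),\theta)$ is a diffeomorphism from $D_\sigma$ onto an open subset of $(-\infty,0)\times\mathbb R^{m-1}$. Given $\psi\in C_c^\infty(D_\sigma)$, let $Z$ be the angular projection of $\supp\psi$. We can then solve $\mathcal D_0L_0=\psi$ with $L_0$ a function of $(\omega_1,z)$ times a cutoff in the other components of $\omega$. For this choice every $\mathcal D_jL_0$ is supported in $\supp\psi$. Next solve $\mathcal D_0L_1=-\mathcal D_1L_0$ in the same way, and continue. For any $r$, this gives $L=\sum_{j<r}\lambda^{-j}L_j$ with
\begin{equation}\label{eq:wave}
\Phi_g^\sigma[L]=e^{i\lambda\theta_1}\psi+O(\lambda^{-r})\quad\text{on }S.
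\end{equation}

\medskip\noindent\textbf{(c) A perturbation at the same frequency.}
Fix $r\ge m+6$, a function $\psi\in C_c^\infty(D_{\sigma_2})$, and a real $\beta\in C_c^\infty(D)$ vanishing for $t\le t_0$. Take $L$ as in \eqref{eq:wave}, and put
\[
\varepsilon=\lambda^{-r},\qquad u=\varepsilon\beta\cos(\lambda\theta_1),\qquad g'=(1+u)^2g.
\]
Then $u\to0$ in $C^{r-1}$. Define $\Phi_{g'}^\sigma[L]\in W_{g'}$ by \eqref{eq:probe} with $\rho_{g'}$ in place of $\rho$, keeping the coordinates, $\chi$ and $L$.

Where $\rho<t_0-\sigma_2$, we have $\rho_{g'}=\rho$ and $Iu=0$. Elsewhere Lemma~\ref{lem:var} gives $\rho_{g'}=\rho+Iu+O(\varepsilon^2\lambda^6)$, and the same expansion holds after applying $d_x$. As a function of $(\rho,\zeta)$, the integrand of \eqref{eq:probe}, including its prefactor, has first derivatives $O(\lambda^m)$ and second derivatives $O(\lambda^{m+1})$. Also $|Iu|+|d_xIu|=O(\varepsilon\lambda)$. Hence, up to an error $O(\varepsilon^2\lambda^{m+6})=O(\varepsilon)$, the difference $\Phi_{g'}^\sigma[L]-\Phi_g^\sigma[L]$ equals
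\begin{equation}\label{eq:linear}
\Bigl(\frac\lambda{2\pi}\Bigr)^{m-1}\iint e^{i\lambda(z_1+\omega\cdot\partial_z\rho)}
\bigl\{i\lambda\rho\chi\;\omega\cdot\partial_zIu+\chi\,Iu+\rho\,\partial_\zeta\chi\cdot d_xIu\bigr\}L\,d\omega\,dz .
\end{equation}
On the support of this integrand,
\[
Iu=\varepsilon\int_\sigma^t\beta(\tau,\vartheta(\tau))\cos(\lambda\vartheta_1(\tau))\,
(1+\dot\vartheta^{\T}\gamma\dot\vartheta)^{1/2}\,d\tau .
\]
So \eqref{eq:linear} vanishes unless $t\ge t_0$. For $t\ge t_0$ it is a $\tau$-integral of integrals of the form (S3), with the two phases
\[
z_1\mp\vartheta_1(\tau)+\omega\cdot\partial_z\rho .
\]
An amplitude of order $\varepsilon\lambda^2$ arises only in the first term in braces, when $\partial_z$ falls on the cosine. By (S3), all other terms contribute $O(\varepsilon\lambda)$.

In the main term write $-i\sin(\lambda\vartheta_1)=\frac12(e^{-i\lambda\vartheta_1}-e^{i\lambda\vartheta_1})$. By \eqref{eq:jacobi}, the critical points of the two phases are
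\[
z=\theta,\qquad \omega=-\bigl(P(\sigma,t)\mp P(\tau,t)\bigr)e_1,
\]
with critical values $0$ and $2\theta_1$. For the upper sign $\omega=-P(\sigma,\tau)e_1$, and there
\[
L_0=\frac{\psi(\tau,\theta)}{(\tau-\sigma)\det P(\sigma,\tau)},\qquad
\omega\cdot\partial_z\vartheta_1(\tau)=-e_1^{\T}P(\tau,t)P(\sigma,t)^{-1}P(\sigma,\tau)e_1 .
\]
Together with \eqref{eq:wave}, this yields, uniformly on $S$,
\begin{equation}\label{eq:signal}
\Phi_{g'}^\sigma[L]=e^{i\lambda\theta_1}\psi
-\frac{\varepsilon\lambda^2}2\Bigl\{\int_{t_0}^t(\beta\psi)(\tau,\theta)\,k_\sigma(\tau,t,\theta)\,d\tau
+e^{2i\lambda\theta_1}q_\sigma\Bigr\}+O(\varepsilon\lambda),
\end{equation}
where the expression in braces is zero outside $D\cap\{t>t_0\}$, and
\[
k_\sigma(\tau,t,\theta)=\frac{(t-\sigma)\det P(\sigma,t)}{(\tau-\sigma)\det P(\sigma,\tau)}\;
e_1^{\T}P(\tau,t)P(\sigma,t)^{-1}P(\sigma,\tau)e_1 .
\]
The function $q_\sigma$ is smooth, independent of $\lambda$, and supported in $\{t\ge t_0,\ \theta\in Z\}$. This set meets $S$ in a compact subset of $D_{\sigma_2}$, so after a cutoff we may take $q_\sigma\in C_c^\infty(D_{\sigma_2})$.

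\medskip\noindent\textbf{(d) Comparison of the two radii.}
The first term of \eqref{eq:signal} does not depend on $\sigma$, whereas $k_\sigma$ does. To see how, put $h=t-\tau$, $\Gamma=\gamma(\tau,\theta)^{-1}$, $P=P(\sigma,\tau)$ and $Q=P(\tau,t)=h\Gamma+O(h^2)$. From $Q(P+Q)^{-1}P=Q-Q(P+Q)^{-1}Q$ we get
\[
k_\sigma=Q_{11}+h^2\Bigl\{\frac{\Gamma_{11}}{\tau-\sigma}+\Gamma_{11}\tr(P^{-1}\Gamma)-(\Gamma P^{-1}\Gamma)_{11}\Bigr\}+O(h^3).
\]
The matrix $X=P(\sigma_2,\tau)^{-1}-P(\sigma_1,\tau)^{-1}$ is positive definite. With $Y=\Gamma^{1/2}X\Gamma^{1/2}$ and $w=\Gamma^{1/2}e_1$,
\[
\Gamma_{11}\tr(X\Gamma)-(\Gamma X\Gamma)_{11}=|w|^2\tr Y-w^{\T}Yw\ge0 .
\]
Moreover $\Gamma_{11}/(\tau-\sigma)$ is strictly increasing in $\sigma$. Therefore
\[
k:=k_{\sigma_2}-k_{\sigma_1}=(t-\tau)^2\,\tilde k(\tau,t,\theta),\qquad
\tilde k\text{ smooth},\quad\tilde k(t,t,\theta)>0 .
\]
Consider the equation
\begin{equation}\label{eq:volterra}
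\int_{t_0}^tb(\tau,\theta)\,k(\tau,t,\theta)\,d\tau=\varphi(t,\theta).
\end{equation}
Both sides vanish at $t=t_0$ together with their first two $t$-derivatives. So \eqref{eq:volterra} is equivalent to
\[
2\tilde k(t,t,\theta)\,b(t,\theta)+\int_{t_0}^tb(\tau,\theta)\,\partial_t^3k(\tau,t,\theta)\,d\tau=\partial_t^3\varphi(t,\theta).
\]
This is a Volterra equation of the second kind with smooth data. It has a real solution $b\in C^\infty(D)$, which vanishes for $t\le t_0$ and on every ray missing $\supp\varphi$.

\medskip\noindent\textbf{(e) Conclusion.}
The points of $\supp b$ lying on radial segments from $p$ to $S$ form a compact subset of $D_{\sigma_2}$. Choose a real $\psi\in C_c^\infty(D_{\sigma_2})$ equal to $1$ on this subset, and put $\beta=\psi b$. Subtract the two versions of \eqref{eq:signal} and divide by $\varepsilon\lambda^2/2$. By \eqref{eq:volterra}, $W_{g'}$ contains a function of the form
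\[
\varphi+e^{2i\lambda\theta_1}q+O(\lambda^{-1}),\qquad q=q_{\sigma_2}-q_{\sigma_1}.
\]
Finally, apply \eqref{eq:wave} with $(2\lambda,q)$ in place of $(\lambda,\psi)$. By the derivative bounds in (c), replacing $g$ with $g'$ changes that integral by $O(\varepsilon\lambda^{m+1})$. So $W_{g'}$ also contains $e^{2i\lambda\theta_1}q+O(\lambda^{-1})$. Hence $\dist(\varphi,W_{g'})=O(\lambda^{-1})$, as required.
\end{proof}

\section{Cut-locus corrections of all orders}

Let $y_0\in C_p$ be joined to $p$ by exactly two minimizing geodesics, along neither of which it is conjugate to $p$. Near $(p,y_0)$ we then have $\rho=\min(\rho_1,\rho_2)$ with $\rho_1,\rho_2$ smooth. The function $s=\rho_1-\rho_2$ satisfies $d_xs\ne0$ and $d_ys\neq0$. Call $y_0$ a \textit{nondegenerate cut point} of $p$ if, at $(p,y_0)$, the bilinear form $\partial_x\partial_ys$ is nondegenerate on $\ker d_xs\times\ker d_ys$. This is the rotational curvature condition of \cite{PS86}. It says that
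\begin{equation}\label{eq:gauss}
\mathbb R\times\{y:s(p,y)=0\}\longrightarrow T_p^*M,\qquad(\tau,y)\longmapsto\tau\,d_xs(p,y),
\end{equation}
is a local diffeomorphism at $(1,y_0)$.

\begin{theorem}\label{thm:flex}
\textup{(i)} Let $g$ be any metric, $y_0$ a nondegenerate cut point of $p$, $O$ a neighborhood of $y_0$, and $\eta>0$. Then every formal power series at $p$ without constant or linear terms is the Taylor series of $F_f$ for some $f\in C_c^\infty(O)$ with $\int f=0$ and $\int|f|<\eta$.

\textup{(ii)} For generic $g$, the points having a nondegenerate cut point form a dense open subset of $M$.
\end{theorem}

\begin{proof}
(i) Let $\mathcal X$ be the space of real smooth functions supported in a small closed ball $B\subset O$ centered at $y_0$. Near $\{p\}\times B$,
\[
K_g=\tfrac12(\rho_1^2+\rho_2^2)-\tfrac12(\rho_1+\rho_2)|s| .
\]
Since $s$ can be used as a coordinate in $y$, the function $F_f$ is smooth near $p$ for $f\in\mathcal X$. Write $\|f\|_k$ for the $L^1$ norm if $k=2$, and for the $C^{k-3}$ norm if $k\ge3$. If $Q$ is a polynomial of degree $k\ge2$ with leading part $Q_k$, then
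\begin{equation}\label{eq:higher}
Q(\partial)F_f(p)=-\bigl\langle(\rho_1+\rho_2)\,Q_k(d_xs)\,\delta^{(k-2)}(s),f\bigr\rangle+O(\|f\|_k),
\end{equation}
where $\delta$ is the Dirac distribution and $x=p$. For $k=2$, the displayed term is the correction $-2J$ of \cite{HLW24}. By \eqref{eq:gauss}, $Q_k(d_xs)$ does not vanish identically on $\{s=0\}$ near $y_0$. The displayed distribution is therefore a nonzero singular measure if $k=2$, and has order exactly $k-2$ if $k\ge3$. In both cases the functional \eqref{eq:higher} is unbounded for $\|\cdot\|_k$.

Put $\Lambda f=\bigl(\int f,(\partial^\alpha F_f(p))_{|\alpha|\le k}\bigr)$, and let $w$ be a vector whose only nonzero entries have $|\alpha|=k$. We have shown that a $\|\cdot\|_k$-bounded combination of the entries of $\Lambda$ involves no entry of order $k$, so its coefficient vector annihilates $w$. By Hahn--Banach, $(0,w)$ lies in the closure of the graph of $\Lambda$. The range of $\Lambda$ is finite-dimensional, hence closed, and $\Lambda$ has a bounded right inverse on it. Therefore $\Lambda f=w$ has solutions with $\|f\|_k$ arbitrarily small.

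We now argue as in Borel's lemma. Choose $f_2,f_3,\ldots\in\mathcal X$ successively, with $\int f_k=0$ and $\|f_k\|_k\le2^{-k}\eta'$, so that the derivatives of $F_{f_k}$ of order below $k$ vanish at $p$, and those of $F_{f_2+\dots+f_k}$ of order $k$ take the prescribed values. The series $\sum f_k$ converges in $C^\infty$. Its sum has the required properties if $\eta'$ is small.

(ii) The set of pairs $(g,p)$ admitting a nondegenerate cut point is open. Indeed, the two geodesics persist by nonconjugacy, every minimizing geodesic for nearby data is one of them, and the equation $s=0$ remains solvable. Using a countable dense set of points $p$, it therefore suffices to prove density in $g$ for fixed $p$.

Let $y_0$ be a point farthest from $p$, at distance $l$. By the first variation formula, at least two minimizing geodesics $c_1,c_2$ join $p$ to $y_0$. They meet only at their ends. Choose a smooth $u_0\ge0$ whose zero set is $c_1\cup c_2$. For $i=1,2$, let $u_i$ be the squared distance to $c_i$ times a nonnegative bump function supported near its midpoint. Consider
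\[
(1+u)^2g,\qquad u=\tau_0u_0+\tau_1u_1+\tau_2u_2,\qquad\tau_0,\tau_1,\tau_2>0 .
\]
In this metric $c_1,c_2$ are the only minimizing geodesics from $p$ to $y_0$. Their index forms have increased by $\int\Hess u(Y,Y)$. The old forms were nonnegative, and their nonzero null vectors are Jacobi fields, which cannot vanish on an interval. So the new forms are positive definite, and $y_0$ is not conjugate to $p$ along either geodesic.

Fix $\tau_0,\tau_2$. The form $\partial_x\partial_y\rho_1$ vanishes on the velocities of $c_1$. It sends a normal vector $e$ at $y_0$ to $-Y'(0)$, where $Y$ is the Jacobi field with $Y(0)=0$ and $Y(l)=e$. This is analytic in $\tau_1>0$, and we claim that it tends to zero as $\tau_1\to\infty$.

The field $Y$ minimizes the index form for its boundary values. Comparison with a fixed field vanishing on $\supp u_1$ shows that $Y$ is bounded in $H^1$ and that $\int\Hess u_1(Y,Y)=O(1/\tau_1)$. Hence $Y(l_0)\to0$, where $l_0>0$ is the left end of the support of $\Hess u_1$ along $c_1$. On $[0,l_0]$ the Jacobi equation is independent of $\tau_1$ and has no conjugate points. Thus $Y'(0)\to0$, as claimed.

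It follows that $\partial_x\partial_ys\to-\partial_x\partial_y\rho_2$. The left and right kernels of the limit are spanned by the velocities of $c_2$. These are transverse to the fixed hyperplanes $\ker d_xs$ and $\ker d_ys$, because $\langle v_2,v_1-v_2\rangle\ne0$ for distinct unit vectors $v_1,v_2$. The limit is therefore nondegenerate on these hyperplanes. By analyticity, $y_0$ is a nondegenerate cut point for arbitrarily small values of $\tau_1$. Since $\tau_0,\tau_2$ were arbitrary, density follows.
\end{proof}

\begin{corollary}[\textbf{Loss of identifiability under small contamination}]
Let $y_0$ and $O$ be as in Theorem~\ref{thm:flex}\textup{(i)}. Let $\mu,\mu'$ be any two laws avoiding $C_p$ whose Fr\'echet functions are critical at $p$. For every $\eta\in(0,1)$ there are laws $\nu,\nu'$, with smooth densities supported in $O$, such that the Fr\'echet functions of $(1-\eta)\mu+\eta\nu$ and $(1-\eta)\mu'+\eta\nu'$ have the same derivatives of every positive order at $p$.
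\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:flex}(i) to the nonconstant part of the Taylor series of $\frac{1-\eta}\eta(F_{\mu'}-F_\mu)$, obtaining $f$ with $\int|f|<1$. Let $\nu'$ have a smooth probability density $f_0\ge|f|$ supported in $O$, and let $\nu$ have density $f_0+f$.
\end{proof}

\noindent\emph{Scope.} The integrals \eqref{eq:probe} are modelled on the microlocal analysis of the geodesic ray transform. Analytic metrics are also used for generic injectivity in that theory \cite{SU05}, where they are combined with a stability estimate. No such estimate is available here, which is why the approximations in Section~\ref{sec:proofs} are constructed directly. That mass at the cut locus governs higher derivatives was shown for the circle in \cite{HH15}. Theorem~\ref{thm:rigid} is qualitative: it gives no rate of recovery and does not decide the question for a \textit{given} metric. We also leave open whether, for a generic metric, the whole function $F_\mu$ determines laws whose supports meet \textit{every} cut locus. The next section treats all laws on the rank one symmetric spaces.

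\section{Prescribed local Fr\'echet means on $\mathbb{RP}^2$ and the other rank one spaces}

\begin{proposition}\label{prop:rankone}
Let $M$ be a round sphere or a real, complex, quaternionic or octonionic projective space with its standard metric. Then $F_\mu$ determines $\mu$ among all laws. For every real $h\in C^\infty(M)$ and all small $\varepsilon>0$, there is a law with a smooth positive density such that $F_\mu-\varepsilon h$ is constant. In particular, every nonempty closed set is the set of Fr\'echet means of such a law.
\end{proposition}
\begin{proof}
Scale $M$ to have diameter $\pi/2$, and let $T$ be the operator with kernel $K_g$ with respect to the uniform law. Under that law $u=\sin^2\rho(x,\cdot)$ has the $\operatorname{Beta}(a,b)$ distribution, where $a=m/2$ and $b=m/2,\frac12,1,2,4$ in the five cases. By the Funk--Hecke formula for these spaces \cite{Gan67}, $T$ acts on the $k$-th Laplace eigenspace by the scalar $\ell_k=\mathbb E[\rho^2\phi_k(u)]$. Here $\phi_k$ is the Jacobi polynomial given by
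\[
u^{a-1}(1-u)^{b-1}\phi_k(u)=\frac1{(a)_k}\frac{d^k}{du^k}\bigl\{u^{k+a-1}(1-u)^{k+b-1}\bigr\},
\]
and $(a)_k$ is the rising factorial. The series
\[
\rho^2=\arcsin^2\!\sqrt u=\sum_{j\ge1}c_ju^j,\qquad c_j=\frac{4^j}{2j^2\binom{2j}j}\ge\frac1{2j^2},
\]
converges uniformly on $[0,1]$. Clearly $\ell_0>0$. For $k\ge1$, integrating each term by parts $k$ times gives
\[
(-1)^k\ell_k=\sum_{j\ge k}c_j\,\frac{j!}{(j-k)!\,(j+a+b)_k}\cdot
\frac{\Gamma(j+a)}{\Gamma(j+a+b)}\cdot\frac{\Gamma(k+b)}{(a)_k\,B(a,b)} .
\]
All terms are positive. For $j=k^2$, the first fraction tends to $e^{-1}$ and the other two have orders $k^{-2b}$ and $k^{b-a}$. Hence $|\ell_k|\ge c\,k^{-4-a-b}$ with $c>0$.

Since no $\ell_k$ vanishes, $F_\nu=0$ forces $\nu$ to annihilate every eigenfunction, so $\nu=0$. Since $1/|\ell_k|$ grows at most polynomially, $T$ is a bijection of $C^\infty(M)$. If $\bar h$ is the average of $h$, the density $1+\varepsilon T^{-1}(h-\bar h)$ has the required properties for small $\varepsilon$. Finally, every closed set is the zero set of a smooth $h\ge0$.
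\end{proof}

The alternation of signs was known for spheres \cite{KST22,LM22} and for real projective spaces of odd dimension \cite[Proposition~4.3]{MS24}. The polynomial lower bound is what allows $F_\mu$ to be prescribed. Taking $h\neq0$ with mean zero and support in a small ball shows that no proper closed subset of $M$ suffices for recovering $\mu$.

For an example on $\mathbb{RP}^2$, take $h([y])=-(y_1^4+y_2^4+2y_3^4)$ for $y\in S^2$. This is a strictly concave function of $(y_1^2,y_2^2,y_3^2)$ on the simplex, so its local minima can lie only at $[e_1],[e_2],[e_3]$. Its values there are $-1,-1,-2$, and its Hessians are $4I,4I,8I$. The corresponding density is a positive even polynomial of degree four. It has exactly three local Fr\'echet means, all nondegenerate, of which two are nonglobal. This gives an exact instance of the phenomenon observed numerically in \cite[\S4]{Pal26}.

\end{document}
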